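# Dispatching Unknown Variation at the Perfect-Foresight Cost: An Entropy Dichotomy for Load-Side Control of Linearized Power Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which unknown time-varying power imbalances can be dispatched as economically as if they were known in advance. The setting is a sampled, linearized swing network with bounded controllable loads, smooth strongly convex load costs, a quadratic frequency penalty and Gaussian sensor noise. The open-loop frequencies range over a bounded class of signals that is closed under time shifts and scaling down. If the class has zero entropy, a controller with no communication and no network model makes the expected excess cost per area and per step tend to zero. It needs a common clock and a random table agreed offline. The rate depends on the network only through a bound on its impulse response, and not on its size or topology. If the class has positive entropy, then with quadratic costs even a centralized frequency-feedback controller that knows the network has positive worst-case excess cost. Both statements are quantified by the Gaussian width of the class. We also prove a counterpart for bounded stationary imbalance of unknown law. For a fixed number of sinusoids, quadratic costs and inactive load limits, the minimax regret with $n$ areas ($n$ even) over $T$ steps is $n\sqrt T$ up to logarithms. The controllers are not claimed to be computationally efficient.

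## 1. Introduction

### 1.1 Background

Wind and solar generation make the power imbalance of a grid fluctuate continually. Controllable loads are fast enough to respond, but they are costly to use and limited in range. For a constant imbalance, it is well understood how to share the burden among areas at least cost (Zhao et al., 2014; Mallada et al., 2017).

Wang et al. (2018) split a fluctuating imbalance into a known constant, a few unknown sinusoids and a residual. Only the constant is shared economically. The sinusoids are cancelled in the area where they arise, which can cost nearly $n$ times as much as sharing them among $n$ areas (Remark 1). This leaves a basic question open: which unknown fluctuations can be shared optimally, and what must the areas know or exchange to do so?

### 1.2 Related Work

Earlier results fall into two groups. The first uses internal models. Trip et al. (2016) assume a known exosystem, and obtain optimal dispatch for the special variations that are compatible with constant tie-line flows. Wang et al. (2018) allow unknown frequencies. Li and Weiss (2026) allow an unknown number of frequencies and sensor noise, for a known plant. Neither of the last two optimizes the allocation of the variation.

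The second group uses online optimization. Goel and Hassibi (2020) compete with perfect foresight on a known plant, with regret bounded in terms of the disturbance energy. Simchowitz (2020) and Ye et al. (2022) obtain $\sqrt T$ regret on unknown plants, but against causal linear policies. Xu (2026) treats general classes of causal policies on a known plant. The multi-agent method of Ghai et al. (2022) needs the dynamics and the other agents' inputs. Without communication, feedback optimization with local sensitivities reaches a Nash equilibrium rather than the optimum (Wang et al., 2023), and for general unknown coupled systems sublinear regret can be impossible (Asghari et al., 2020).

To our knowledge, no earlier result characterizes the imbalances for which the perfect-foresight cost is attainable, or attains it uniformly in the size of an unknown network.

### 1.3 Contribution

We use the linear model of Section 2, in which frequency deviation is priced rather than forced to zero. All guarantees concern expected cost. The contributions are as follows.

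- **A dichotomy (Theorem 3).** Consider a bounded class of signals, closed under shifts and scaling down, with asymptotic Gaussian width $W$. The width vanishes exactly when the class has zero entropy. A communication-free controller has long-run excess cost at most $CW^{\alpha}$ per area and step, on all networks obeying the same bounds. With quadratic costs and a nonzero frequency penalty, every frequency-feedback controller on any given network has worst-case excess cost at least $cW^{\alpha'}$.
- **Stationary imbalance (Theorems 6 and 7).** For every bounded stationary law, the controller approaches the cost of an operator who knows the model and the law and receives all data with a long delay. If any causal controller attains the perfect-foresight cost, ours approaches it too. This happens exactly when the optimal schedule has zero entropy.
- **Sinusoids (Corollary 8 and Theorem 9).** Each area may have arbitrarily many unknown sinusoids of bounded total amplitude, with active load limits. For a fixed total number of frequencies, quadratic costs and inactive limits, the regret is $n\sqrt T$ up to logarithms. Centralizing the frequency measurements cannot improve this worst-case rate.

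Several tools are borrowed. Computing an adjoint by time reversal is known in iterative learning control (see Aarnoudse and Oomen, 2021) and physical learning (Hermans et al., 2015; Bösch et al., 2026). Splitting a joint loss among agents by linearization follows Ghai et al. (2022). The averaging rule is from Kivinen and Warmuth (1999), and Xu (2026) applies such averaging to trajectories. The layerwise width estimate follows Bartlett and Mendelson (2002).

Uniformity in network size comes from Lemma 4. It shows that a near-optimal schedule of one area has low complexity, even though it responds to the imbalances of all areas.

### 1.4 Organization

Section 2 states the problem and Section 3 constructs the controller. Section 4 proves the dichotomy. Section 5 treats stationary imbalance, Section 6 treats sinusoids, and Section 7 concludes.

## 2. Problem Formulation

### 2.1 Model of Power Network

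Consider $n$ areas with dynamics
$$\dot\theta=\omega,\qquad M\dot\omega=P^{in}-P^l-D\omega-L\theta. \tag{1}$$
The inertia $M$ and damping $D$ are positive diagonal matrices, and $L$ is the susceptance Laplacian of a connected graph. The imbalance is $P^{in}$ and the controllable load is $P^l$.

The transfer matrix $(sM+D+L/s)^{-1}$ is symmetric and strictly proper. Its spectral norm is at most $1/\min_jD_j$ for $\operatorname{Re}s\ge0$, $s\neq0$. Hence its impulse response $g$ is symmetric and decays exponentially.

Loads are held constant over sampling periods of length one. A *schedule* is a sequence $v:\mathbb Z\to[-1,1]^n$. It produces the sampled frequency
$$\omega^v=x-Gv,\qquad (Gv)_t=\sum_{k\ge1}g_kv_{t-k},\qquad g_k=\int_{k-1}^kg(s)\,ds, \tag{2}$$
where $x_t=\int_0^\infty g(s)P^{in}(t-s)\,ds$ is the open-loop frequency. Its cost is
$$J_T(v)=\sum_{t=1}^T\sum_{j=1}^n\Big[c_j(v_{j,t})+\tfrac12\rho_j(\omega^v_{j,t})^2\Big].$$

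A *controller* produces a schedule $p$ with $p_t=0$ for $t\le0$. It chooses $p_t$ from a random seed and the measurements $y_1,\dots,y_t$, where $y_t=\omega^p_t+e_t$. The noises $e_{j,t}\sim\mathcal N(0,\sigma_j^2)$ are independent.

Let $J_T^*$ be the minimum of $J_T$ over schedules vanishing for $t\le0$. This is the cost with perfect foresight and an exact model. The regret is
$$\operatorname{Reg}_T=\mathbb EJ_T(p)-J_T^*.$$

We fix $A\ge1$ and $\beta>0$ and assume the following throughout.

- **A1:** $c_j\in C^3[-1,1]$, $c_j''\ge\beta$, the first three derivatives of $c_j$ are bounded by $A$, and $0\le\rho_j\le1$.
- **A2:** $\|g(s)\|\le Ae^{-s/A}$, $|x_{j,t}|\le A$ and $0<\sigma_j\le A$.

Here $\|\cdot\|$ is the maximum absolute row sum, which dominates the spectral norm of a symmetric matrix. In particular $\sum_k\|g_k\|\le A^2$. Every network with bounded imbalance satisfies A2 for some $A$, but a network that settles slowly needs a large $A$.

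Unless stated otherwise, $C$ denotes a constant depending only on $A$ and $\beta$. We write $\rho=\operatorname{diag}(\rho_j)$, $\|v\|_T^2=\sum_{t=1}^T\sum_jv_{j,t}^2$, and $[z]_b$ for the coordinatewise clipping of $z$ to $[-b,b]$.

**Remark 1 (Why frequency is priced).** If $\omega\equiv0$ in (1), tie-line flows are constant and every area absorbs its own variation. Take $M=D=\rho=I$, $c_j(p)=p^2/2$ and a complete graph with susceptances $b/n$. Let $P_1^{in}=\sin at$ be the only imbalance. In continuous time, exact regulation has mean cost at least $1/4$. Equal sharing has mean cost at most $\frac1{4n}+\frac14(1+(b/a-a)^2)^{-1}$, which tends to $\frac1{4n}$ as $b\to\infty$.

### 2.2 Model of Power Imbalance

We assume only that each $x_j$ belongs to a shift-invariant class $\mathcal X\subset[-A,A]^{\mathbb Z}$. Different areas may carry unrelated members of the class.

For a bounded set $\mathcal S$ of scalar sequences, define its Gaussian width
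$$W_T(\mathcal S)=\frac1T\,\mathbb E\sup_{z\in\mathcal S}\Big|\sum_{t=1}^T\xi_tz_t\Big|,$$
where the $\xi_t$ are independent standard Gaussians. If $\mathcal S$ is shift-invariant, then $TW_T$ is subadditive, so $W(\mathcal S)=\lim_TW_T(\mathcal S)=\inf_TW_T(\mathcal S)$ exists. We use three standard facts (Vershynin, 2018).

- **W1.** Width is subadditive under sums and unions. It is unchanged on passing to the closed absolutely convex hull, written $\operatorname{aco}$.
- **W2** (Sudakov–Fernique). A coordinatewise 1-Lipschitz map fixing zero increases width by a factor of at most 2. A linear map of $\mathbb R^T$ increases it by a factor of at most its spectral norm.
- **W3** (Sudakov minoration and the Gaussian maximal inequality). Suppose $\mathcal S$ is bounded by $B$. Let $\mathsf N_T(\varepsilon)$ be the largest number of its members with pairwise $\|\cdot\|_T$-distances at least $\varepsilon\sqrt T$. Then
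$$\ln\mathsf N_T(\varepsilon)\le\frac{CT\,W_T^2}{\varepsilon^2},\qquad W_T\le\varepsilon+B\sqrt{\frac{2\ln(2\mathsf N_T(\varepsilon))}T}.$$

**Definition 1.** A class has *zero entropy* if $\ln\mathsf N_T(\varepsilon)=o(T)$ for every $\varepsilon>0$. By W3, this is equivalent to $W=0$.

We address three problems.

- **P1:** Find the classes on which $\operatorname{Reg}_T=o(T)$ is possible, and the information this requires.
- **P2:** Find what can be achieved when no class is given.
- **P3:** Find the rate for sinusoidal variation.

## 3. Controller Design

We first identify the price to which an area should respond. We then show how the area can measure this price and use it.

### 3.1 The Marginal Price

Let $(G^*z)_t=\sum_{k\ge1}g_kz_{t+k}$. Since each $g_k$ is symmetric, $G^*$ is the adjoint of $G$. The *price* of a schedule is
$$\lambda^v=G^*\rho\,\omega^v.$$
It depends on the future frequencies of all areas. All entries of $\omega^v$ and $\lambda^v$ are bounded by $C$.

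**Lemma 1.** For any schedules $v,w$,
$$J_T(w)-J_T(v)\ge\sum_{t=1}^T\sum_j\big[c_j(w_{j,t})-c_j(v_{j,t})-\lambda^v_{j,t}(w_{j,t}-v_{j,t})\big]-Cn. \tag{3}$$
Consequently,
$$|J_T(w)-J_T(v)|\le C\sum_{t=1}^T\sum_j|w_{j,t}-v_{j,t}|+Cn. \tag{4}$$
If $c_j'(v_{j,t})=\lambda^v_{j,t}$ for all $j,t$, then
$$|J_T(v)-J_T^*|\le Cn,\qquad J_T(w)-J_T^*\ge\tfrac\beta2\|w-v\|_T^2-Cn. \tag{5}$$

*Proof.* By convexity, the frequency cost of $w$ exceeds that of $v$ by at least
$$-\sum_{r=1}^T\sum_{k\ge1}(g_k\rho\,\omega_r^v)^\top(w-v)_{r-k}.$$
Replace the condition $1\le r\le T$ by $1\le r-k\le T$. For each $k$, this changes at most $2k$ terms, each bounded by $Cn\|g_k\|$. This proves (3).

Exchanging $v$ and $w$ gives (4). In particular, setting a schedule to zero for $t\le0$ changes its cost by at most $Cn$. Together with (3) and strong convexity, this gives (5). ∎

### 3.2 The Replay Controller

Fix integers $K,h\ge1$. Time is divided into *frames*, each made of $K+3$ consecutive blocks $B_1,\dots,B_{K+3}$ of length $h$. A table agreed offline assigns to each frame an independent pair $(\kappa,\chi)$, uniform on $\{1,\dots,K\}\times\{-1,1\}$.

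Area $j$ starts from a probability measure $\pi_j$ on $[-1,1]^{\mathbb N}$, called its *prior*. Set $\pi_{j,1}=\pi_j$ and $\gamma=\beta/(h(A+h^2)^2)$. In frame $m$, the area takes four steps.

1. **Dispatch.** On $B_1,\dots,B_K$, apply $p_{j,t}=\int z_t\,\pi_{j,m}(dz)$. On $B_{K+1}$, apply zero.
2. **Replay.** Let $t\mapsto t'$ be the order-reversing bijection from $B_\kappa\cup B_{\kappa+1}$ to $B_{K+2}\cup B_{K+3}$. Apply $p_{j,t'}=\chi\rho_j[y_{j,t}]_h/h$.
3. **Read.** For $t\in B_\kappa$, set $\hat\lambda_{j,t}=-\chi h\,[y_{j,t'}]_h$.
4. **Update.** Set $\pi_{j,m+1}(dz)\propto e^{-\gamma f_{j,m}(z)}\pi_{j,m}(dz)$, where
$$f_{j,m}(z)=\sum_{t\in B_\kappa}\big[c_j(z_t)-\hat\lambda_{j,t}z_t\big].$$

The load limits hold at all times. Apart from the clock, the table and the design constants, area $j$ uses only its own costs and its own frequency measurements.

### 3.3 Closed-loop Performance

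Write $\pi_j[v_j]$ for the prior probability of agreeing with $v_j$ at times $1,\dots,T$. Finite sequences are extended by zeros.

**Theorem 2.** For every deterministic $x$, every schedule $v$ and every $T$, the replay controller satisfies
$$\mathbb EJ_T(p)-J_T(v)\le CnT\Big(\frac1K+e^{-h/A}\Big)+CKh^5\sum_j\Big(1+\ln\frac1{\pi_j[v_j]}\Big). \tag{6}$$

*Proof of Theorem 2.* We first show that the reading estimates the price. Fix a frame and condition on everything before it. The loads and true frequencies on $B_1,\dots,B_{K+1}$ are then fixed. For $t\in B_i$ with $i\le K$, put
$$\tilde\lambda_t=\sum_{r\in B_i\cup B_{i+1},\ r>t}g_{r-t}\,\rho\,\omega_r^p.$$
By A2, $|\tilde\lambda_{j,t}-\lambda^p_{j,t}|\le Ce^{-h/A}$ on every sample path.

Since $t'-r'=r-t$, for $t\in B_\kappa$ we have
$$\omega^p_{t'}=b_{t'}-\frac\chi h\sum_{r\in B_\kappa\cup B_{\kappa+1},\ r>t}g_{r-t}\,\rho\,[y_r]_h.$$
Here $b$ is the frequency that would occur without the replay. It is fixed by the conditioning, so $\chi b_{t'}$ has mean zero given $\kappa$.

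Each measurement $y$ is a bounded variable plus fresh centered Gaussian noise. Hence $\mathbb E|[y]_h-y|\le\mathbb Ee^{2(|y|-h)}\le Ce^{-2h}$, also conditionally. It follows that
$$\big|\mathbb E[\hat\lambda_{j,t}\mid\kappa]-\tilde\lambda_{j,t}\big|\le Che^{-2h}\le Ce^{-h}.$$
Averaging over $\kappa$ gives
$$K\,\mathbb E\big[f_{j,m}(p_j)-f_{j,m}(v_j)\big]\ge\sum_{t\in B_1\cup\dots\cup B_K}\big[c_j(p_{j,t})-c_j(v_{j,t})-\tilde\lambda_{j,t}(p_{j,t}-v_{j,t})\big]-CKhe^{-h}. \tag{7}$$

Next we bound the left side. As a function of its $h$ variables, $f=f_{j,m}$ satisfies $\nabla^2f\succeq\beta I$ and $|\nabla f|^2\le h(A+h^2)^2$. Thus $\gamma\nabla f\nabla f^\top\preceq\nabla^2f$, and $e^{-\gamma f}$ is concave. Jensen's inequality gives
$$e^{-\gamma f_{j,m}(p_j)}\ge\int e^{-\gamma f_{j,m}}\,d\pi_{j,m}.$$
Multiply over the frames completed by time $T$. The right sides telescope to $\int e^{-\gamma\sum_mf_{j,m}}d\pi_j$, which is at least $\pi_j[v_j]e^{-\gamma\sum_mf_{j,m}(v_j)}$. On every sample path, therefore,
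$$\sum_m\big[f_{j,m}(p_j)-f_{j,m}(v_j)\big]\le\gamma^{-1}\ln(1/\pi_j[v_j]). \tag{8}$$

Finally, apply (3) with base schedule $p$:
$$J_T(p)-J_T(v)\le\sum_{t=1}^T\sum_j\big[c_j(p_{j,t})-c_j(v_{j,t})-\lambda^p_{j,t}(p_{j,t}-v_{j,t})\big]+Cn.$$
At most $3T/K+(K+3)h$ times lie outside the dispatch blocks of completed frames, and each contributes at most $Cn$. At the remaining times, replace $\lambda^p$ by $\tilde\lambda$ and use (7) and (8). Since $K/\gamma\le CKh^5$, we obtain (6). ∎

## 4. Optimality and Its Limit

This section resolves P1.

**Theorem 3.** Let $\mathcal X\subset[-A,A]^{\mathbb Z}$ be shift-invariant.

1. There is $\alpha>0$, depending only on $A$ and $\beta$, with the following property. For each $T$, there are $K$, $h$ and a prior, depending only on $\mathcal X,T,A,\beta$, such that the replay controller satisfies
$$\frac{\operatorname{Reg}_T}{nT}\le C\big(W_T(\mathcal X)+T^{-1/2}\big)^\alpha.$$
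This holds for every $n$, all networks and costs satisfying A1–A2, and all $x_1,\dots,x_n\in\mathcal X$.

2. Suppose also that $a\mathcal X\subset\mathcal X$ for $0\le a\le1$. Fix any network with $c_j(p)=\beta_jp^2/2$ and $\rho\ne0$. Then
$$\liminf_{T\to\infty}\ \inf_{\text{controllers}}\ \sup_{x_1,\dots,x_n\in\mathcal X}\frac{\operatorname{Reg}_T}T\ge c\,W(\mathcal X)^{\alpha'}.$$
The infimum includes centralized controllers that know the network. The constants $c,\alpha'>0$ may depend on the network, costs, noise variances and $A$, but not on $\mathcal X$.

So if some controller has sublinear regret on the class for even one network as in assertion 2, the class has zero entropy. The replay controller then succeeds on all networks, without communication or a model.

### 4.1 Attaining the Perfect-Foresight Cost

Describing all $n$ imbalances to each area would make the per-area bound in (6) grow with $n$. The next lemma avoids this. Put $u=W_T(\mathcal X)+T^{-1/2}$.

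**Lemma 4.** There are $\vartheta\in(0,1)$, depending only on $A,\beta$, and sets $\mathcal S_d\subset[-1,1]^{\mathbb Z}$ for $d\ge0$, depending only on $\mathcal X,A,\beta$, such that $W_T(\mathcal S_d)\le C^du$. Moreover, every instance in assertion 1 has a schedule $v^d$ with all $v_j^d\in\mathcal S_d$ and
$$J_T(v^d)\le J_T^*+CnT(\vartheta^d+T^{-1/2}). \tag{9}$$

*Proof.* Let $\eta=1/(A+A^4)$ and $\vartheta=1-\eta\beta$. For the analysis only, define the projected gradient iterates
$$v^0=0,\qquad v^{d+1}=[v^d-\eta\nabla^d]_1,\qquad\nabla^d_{j,t}=c_j'(v^d_{j,t})-\lambda^{v^d}_{j,t}.$$

*Accuracy.* Put $\delta=v^d-v^{d-1}$. Coordinatewise,
$$|v^{d+1}-v^d|\le|Q\delta|,\qquad Q=I-\eta(\Lambda+G^*\rho G),$$
where $\Lambda$ is diagonal with entries in $[\beta,A]$. On $\ell^2(\mathbb Z;\mathbb R^n)$, the operator $Q$ is self-adjoint with spectrum in $[0,\vartheta]$.

The kernel of $G^*\rho G$ at lag $r$ has norm at most $Ce^{-|r|/A}$. So the entries of $\delta$ outside $[1,T]$ contribute at most $C(e^{-t/A}+e^{-(T-t)/A})$ to $(Q\delta)_{j,t}$ for $1\le t\le T$. Hence $\|v^{d+1}-v^d\|_T\le\vartheta\|\delta\|_T+C\sqrt n$, and by induction
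$$\|v^{d+1}-v^d\|_T\le\vartheta^d\sqrt{nT}+C\sqrt n.$$

For any schedule $w$, the projection inequality gives $(v^{d+1}-v^d+\eta\nabla^d)(w-v^{d+1})\ge0$ coordinatewise. As $\nabla^d$ is bounded, it follows that
$$\nabla^d\,(w-v^d)\ge-C|v^{d+1}-v^d|.$$
Substitute this into (3), use convexity of $c_j$, and apply Cauchy–Schwarz. This proves (9).

*Complexity.* Define shift-invariant sets by $\mathcal S_0=\{0\}$ and
$$\mathcal B_d=\operatorname{aco}\big(\mathcal X\cup\{1\}\cup\{(z-a)_+:z\in\mathcal S_d,\ |a|\le1\}\big),\qquad\mathcal S_{d+1}=[C_1\mathcal B_d]_1,$$
where $C_1$ is fixed below. Suppose $v_i^d\in\mathcal S_d$ for every $i$. For $|z|\le1$,
$$z=(z+1)_+-1,\qquad c_j'(z)=c_j'(-1)+c_j''(-1)(z+1)_++\int_{-1}^1c_j'''(a)(z-a)_+\,da.$$
Thus $\mathcal S_d\subset2\mathcal B_d$ and $c_j'(v_j^d)\in4A\mathcal B_d$.

The $j$th component of $\lambda^{v^d}=G^*\rho x-G^*\rho Gv^d$ is a linear combination of shifts of the $x_i$ and the $v_i^d$. The total absolute weights are at most $A^2$ and $A^4$ respectively, whatever $n$ is. Hence $v_j^d-\eta\nabla_j^d\in C_1\mathcal B_d$ for some $C_1$ depending only on $A$, and $v_j^{d+1}\in\mathcal S_{d+1}$.

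By W1 and W2, $W_T(\mathcal S_{d+1})\le C(W_T(\mathcal S_d)+u)$. Iterating proves the width bound. ∎

*Proof of Theorem 3, assertion 1.* By (4), we may assume $u\le1$. Let $0<\varepsilon\le1$, and let $d$ be the least nonnegative integer with $\vartheta^d\le\varepsilon$. Take $K=h=\lceil1/\varepsilon\rceil$.

Give every area the uniform prior on a maximal $\varepsilon\sqrt T$-separated subset of $\mathcal S_d$. By W3 and Lemma 4, the logarithm of its size is at most $CT\varepsilon^{-C}u^2$. By (4), replacing each $v_j^d$ with a nearest member of this set changes the cost by at most $CnT\varepsilon+Cn$.

Theorem 2, (9) and $1/T\le u^2$ now give
$$\frac{\operatorname{Reg}_T}{nT}\le C\big(\varepsilon+u+\varepsilon^{-C_2}u^2\big),$$
with $C_2\ge6$ depending only on $A,\beta$. Choose $\varepsilon=u^\alpha$, where $\alpha=2/(C_2+1)$. ∎

### 4.2 Impossibility at Positive Entropy

*Proof of Theorem 3, assertion 2.* In this proof, constants may depend on the fixed network, costs and noise variances. Assume $W=W(\mathcal X)>0$.

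The operator
$$F=(\operatorname{diag}(\beta_j)+G^*\rho G)^{-1}G^*\rho$$
is a convolution with analytic symbol and exponentially decaying kernel. Whenever $v=Fx$ respects the load limits, it satisfies the hypothesis of (5).

We use signals $x=z\mathbf1$ with $z\in\mathcal X$. They arise from the bounded imbalances $P_j^{in}=M_j\dot z+D_jz$, with $z$ interpolated linearly. The total optimal load is then $\phi z$, where $\phi=\mathbf1^\top F\mathbf1$.

At frequency zero, the symbol of $G$ is $\mathbf1\mathbf1^\top/\sum_jD_j$. Hence $\hat\phi(0)>0$, and $\hat\phi$ has finitely many zeros, each of finite order.

We first show that $\phi\mathcal X$ has positive width. For $0<\delta\le1$, let $R$ and $E$ be the convolutions with symbols
$$\hat R=\frac{\overline{\hat\phi}}{|\hat\phi|^2+\delta},\qquad\hat E=\frac{\delta}{|\hat\phi|^2+\delta}.$$
Then $z=R\phi z+Ez$ and $\|\hat R\|_\infty\le1/(2\sqrt\delta)$. The set where $|\hat\phi|^2\le\sqrt\delta$ has measure at most a constant times a positive power of $\delta$, and elsewhere $\hat E\le\sqrt\delta$. So $\|\hat E\|_{L^2}\le C\delta^{c}$, for normalized measure on the circle.

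On bounded sequences, each convolution agrees on $[1,T]$ with its $T\times T$ Toeplitz section, up to an error whose $\|\cdot\|_T$-norm is bounded in $T$. Such errors do not affect the limiting width. The section of $R$ has spectral norm at most $\|\hat R\|_\infty$. The section $E_T$ of $E$ satisfies $\mathbb E|E_T^\top\xi|\le\sqrt T\|\hat E\|_{L^2}$. Therefore W1, W2 and Cauchy–Schwarz give
$$W\le\frac{W(\phi\mathcal X)}{2\sqrt\delta}+AC\delta^c.$$
Choose the largest $\delta\le1$ for which the last term is at most $W/2$. This yields $W':=W(\phi\mathcal X)\ge cW^{C}$.

Let $B$ bound $\phi\mathcal X$, with $B$ independent of $\mathcal X$. By W3, there are $z^1,\dots,z^{\mathsf N}\in\mathcal X$ whose images under $\phi$ are $W'\sqrt T/2$-separated, with
$$\ln(2\mathsf N)\ge TW'^2/(8B^2).$$
Draw $i$ uniformly and set $x=az^i\mathbf1$, where $a=c_0W'$ and $c_0$ is a small constant. Then $a\le1$ and $v=Fx$ respects the load limits.

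By (2) and induction on time, the controller's loads are functions of its seed and of $x+e$. The mutual information between $i$ and $(x+e)_{1:T}$ is at most
$$\frac{nTa^2A^2}{2\min_j\sigma_j^2}\le\tfrac14\ln(2\mathsf N)$$
when $c_0$ is small enough. By Fano's inequality (Tsybakov, 2009), any estimate of $i$ is wrong with probability at least $1/2$ for large $T$.

Estimate $i$ by the point $a\phi z^i$ nearest to $\mathbf1^\top p$. An error implies $\|\mathbf1^\top(p-v)\|_T\ge aW'\sqrt T/4$. Averaged over $i$, this gives
$$\mathbb E\|p-v\|_T^2\ge a^2W'^2T/(32n).$$
Now (5) proves the claim. ∎

**Remark 2 (Sensor noise).** The constant $c$ obtained in assertion 2 tends to zero with the noise level. No dichotomy is claimed for exact measurements.

## 5. Robustness Analysis

This section resolves P2. The signal $x$ is now a stationary process of unknown law, and it may have positive entropy.

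We also allow optional *meters*, such as a reading of an area's own imbalance. Let $X_t=(x_t,\mu_t)$ be bounded and stationary, and put
$$Y_t=X_t+N_t=(x_t+e_t,\,Z_t).$$
The noise $N_t$ is i.i.d., centered Gaussian and independent of $X$, with independent nondegenerate coordinates. Area $j$ sees a possibly empty subvector $Z_{j,t}$ of $Z_t$ without delay. All $\sigma$-fields are completed.

### 5.1 Robustness Against an Unknown Law

Define
$$\mathcal F_j^\tau=\sigma(Z_{j,\le0},Y_{\le-\tau}),\qquad\mathcal F_j^\infty=\bigcap_{\tau\ge0}\mathcal F_j^\tau,\qquad\mathcal F_j^*=\sigma(X,N).$$
A *stationary schedule* $V$ consists of the time shifts of a function $V_0$ of $(X,N)$. For $\tau\in\{*,0,1,\dots,\infty\}$, minimize $\mathbb EJ_1(V)$ subject to each $V_{j,0}$ being $\mathcal F_j^\tau$-measurable.

This is a continuous, strongly convex problem on a closed convex subset of $L^2$. Let $V^\tau$ be its unique minimizer and $\mathcal J^\tau$ its value. Differentiating and using stationarity gives the team optimality condition (cf. Radner, 1962)
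$$\mathbb E\big[(c_j'(V^\tau_{j,0})-\lambda_{j,0}^{V^\tau})(U-V^\tau_{j,0})\big]\ge0 \tag{10}$$
for every $\mathcal F_j^\tau$-measurable $U$ with values in $[-1,1]$.

For finite $\tau$, the value $\mathcal J^\tau$ is the optimal long-run cost when the model and law are known, each area sees its own meters at once, and all measurements are available to all areas with delay $\tau$. Indeed, given its seed, the loads of any such controller have the measurability required by (10), shifted in time. So (3) and (10) give $\mathbb EJ_T(p)\ge T\mathcal J^\tau-Cn$. Conversely, such a controller can reconstruct the delayed $Y$ and apply the conditional mean of $V^\tau_{j,t}$ given its data. This attains $\mathcal J^\tau$, by martingale convergence and (4).

In particular, $\mathcal J^0$ is the optimal centralized causal cost. Similarly, $|\mathbb EJ_T^*-T\mathcal J^*|\le Cn$.

For $\tau\le\tau'$, strong convexity gives $\frac\beta2\mathbb E|V_0^{\tau'}-V_0^\tau|^2\le\mathcal J^{\tau'}-\mathcal J^\tau$. Thus $V_0^\tau$ converges in $L^2$, and its limit is feasible for $\tau=\infty$. Consequently,
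$$\mathcal J^*\le\mathcal J^0\le\mathcal J^1\le\cdots,\qquad\mathcal J^\tau\uparrow\mathcal J^\infty.$$

We use a universal prior, in the spirit of Algoet (1994). For integers $r,k\ge1$, consider rules that generate symbols in $2^{-r}\mathbb Z\cap[-1,1]$. The first $k$ symbols are uniform. Later symbols have positive rational probabilities, determined by the last $k$ symbols and the latest $k+1$ local meter readings. The readings are quantized by the $k$th member of a nested generating sequence of finite partitions.

Let $\pi_j$ mix these countably many rules with positive weights. Its marginal up to time $t$ depends only on $Z_{j,1:t}$, so the replay controller remains causal.

**Lemma 5.** Let $Z'$ be a possibly empty subvector of $Y$. Let $U$ consist of the shifts of a finite-valued variable $U_0$ that is $\sigma(Z'_{\le0},Y_{\le-\tau})$-measurable for every $\tau\ge0$. Then $H(U_0\mid U_{<0},Z'_{\le0})=0$.

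*Proof.* For $t\ge1$, the variable $U_t$ is determined by $Z'_{1:t}$ and $Y_{\le0}$. Stationarity and the chain rule give
$$
\begin{aligned}
T\,H(U_0\mid U_{<0},Z'_{\le0})&\le\sum_{t=1}^TI(U_t;Y_{\le0}\mid U_{1:t-1},Z'_{1:t})\\
&\le I(U_{1:T},Y_{1:T};Y_{\le0})\\
&\le I(Y_{1:T};Y_{\le0})+\sum_{t=1}^TH(U_0\mid Y_{1-t:0}).
\end{aligned}
$$
The terms of the last sum tend to zero, because $Y_{\le0}$ determines $U_0$. Also,
$$I(Y_{1:T};Y_{\le0})=\sum_{t=1}^T\big[I(Y_0;Y_{<0})-I(Y_0;Y_{1-t:-1})\big].$$
These terms tend to zero too, since $I(Y_0;Y_{<0})\le I(Y_0;X_0)<\infty$. Divide by $T$ and let $T\to\infty$. ∎

**Theorem 6.** With the universal prior, for every bounded stationary $X$,
$$\mathcal J^h-\frac{Cn}K\le\liminf_T\frac{\mathbb EJ_T(p)}T\le\limsup_T\frac{\mathbb EJ_T(p)}T\le\mathcal J^\infty+Cn\Big(\frac1K+e^{-h/A}\Big).$$
In particular, both limits tend to $\mathcal J^\infty$ as $K,h\to\infty$.

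*Proof of Theorem 6.* On $B_2,\dots,B_K$, the load uses only local meters and frequency data at least $h$ steps old. Apply (3) with base schedule $V^h$, and use (10) at these times. The other times have density at most $4/K$. This proves the lower bound.

Since $e$ is i.i.d. and independent of $(x,Z)$, the conditional zero-one law gives $\bigcap_\tau\sigma(x,Z,e_{\le-\tau})=\sigma(x,Z)$. So $V^\infty$ is a function of $(x,Z)$. Round it to a schedule $U$ on the grid of mesh $2^{-r}$, and apply Theorem 2 conditionally on $(x,Z)$.

By Lemma 5, $H(U_{j,0}\mid U_{j,<0},Z_{j,\le0})=0$. By martingale convergence, the conditional entropy given the finite quantized context tends to zero as $k\to\infty$. Approximating the conditional probabilities by positive rationals, we find rules in the prior whose expected logarithmic loss per symbol is arbitrarily small. Hence
$$\mathbb E\ln(1/\pi_j[U_j])=o(T).$$
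By (4), $\mathbb EJ_T(U)\le T\mathcal J^\infty+CnT2^{-r}+Cn$. Let $T\to\infty$ in (6), and then let $r\to\infty$. ∎

### 5.2 When Foresight Has No Value

A stationary process $V$ has *zero entropy* if $(\varphi(V_t))_t$ has entropy rate zero for every finite-valued Borel function $\varphi$. The recovery argument below is related to the filtering of deterministic signals in Furstenberg (1967).

**Theorem 7.** The following are equivalent.

1. $\mathcal J^0=\mathcal J^*$: some causal centralized controller attains the perfect-foresight cost.
2. The perfect-foresight schedule $V^*$ has zero entropy.
3. $\mathcal J^\infty=\mathcal J^*$: the replay controller approaches that cost as $K,h\to\infty$.

*Proof of Theorem 7.* Conditioning a stationary schedule on $X$ does not increase its cost, by Jensen's inequality. So $V^*$ is a function of $X$. Let $\mathcal T=\bigcap_\tau\sigma(Y_{\le-\tau})$. Assertion 3 clearly implies assertion 1.

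Assume assertion 1. By uniqueness $V^*=V^0$, so $V_0^*=\psi(Y_{\le0})$ for some $\psi$. Given $(X,N_{\le-\tau})$, the vector $Y_{1-\tau:0}$ has an everywhere positive density. By Fubini's theorem, there is a fixed vector $b$ with $V_0^*=\psi(Y_{\le-\tau},b)$ almost surely. Thus $V_0^*$ is $\mathcal T$-measurable. Lemma 5 with empty $Z'$ gives assertion 2.

Assume assertion 2. Let $U_t=\varphi(V_t^*)$ take finitely many real values, and let $\hat Y$ be a finite quantization of $Y$. Pinsker's formula for entropy rates $\bar H$ (Glasner, 2003) states that
$$\bar H(\hat Y,U)=\bar H(U)+H(\hat Y_0\mid\hat Y_{<0},U),$$
where the conditioning includes the whole process $U$.

Here $\bar H(U)=0$, and the left side is at least $H(\hat Y_0\mid\hat Y_{<0})$. So $\hat Y_t$ and $U$ are conditionally independent given $\hat Y_{<t}$. Therefore $\mathbb E[U_0\mid\hat Y_{\le t}]$ does not depend on $t$. Refining the quantization gives the same for $Y$, so $\bar U=\mathbb E[U_0\mid Y]$ is $\mathcal T$-measurable.

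The conditional zero-one law gives $\mathcal T\subset\sigma(X)$. Hence $U_0-\bar U$ is a function of $X$, and for every finitely supported real $\zeta$,
$$0=\mathbb E\big[(U_0-\bar U)e^{i\langle\zeta,Y\rangle}\big]=\mathbb E\big[(U_0-\bar U)e^{i\langle\zeta,X\rangle}\big]\,\mathbb Ee^{i\langle\zeta,N\rangle}.$$
The last factor never vanishes, so $U_0=\bar U$. As $\varphi$ was arbitrary, $V_0^*$ is $\mathcal T$-measurable. It is therefore feasible for $\tau=\infty$, which gives assertion 3. ∎

## 6. Case Studies

We resolve P3 in two analytical cases. From here on, only frequencies are measured.

### 6.1 Different Sinusoids in Every Area

This is the imbalance model of Wang et al. (2018), with a bounded residual. The number, range and separation of the frequencies are unrestricted, and constants are included as terms of frequency zero.

**Corollary 8.** Suppose
$$P_j^{in}(t)=\sum_kq_{jk}\sin(a_{jk}t+\phi_{jk})+w_j(t),\qquad\sum_k|q_{jk}|\le A,\qquad|w_j(t)|\le\varepsilon.$$
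For $T\ge2$, a replay controller whose parameters and prior depend only on $T,\varepsilon,A,\beta$ achieves
$$\frac{\operatorname{Reg}_T}{nT}\le C\Big(\varepsilon+\sqrt{\frac{\ln T}T}\Big)^\alpha.$$

*Proof.* Let $\mathcal S$ be the set of sampled unit sinusoids. Discretizing frequency and phase gives $\mathsf N_T(1/T)\le CT^3$, so W3 gives $W_T(\mathcal S)\le C\sqrt{\ln T/T}$. Since $\int\|g\|\le A^2$, every $x_j$ lies in $A^3\operatorname{aco}\mathcal S+A^2\varepsilon[-1,1]^{\mathbb Z}$. Intersect this set with $[-A,A]^{\mathbb Z}$ and apply Theorem 3. ∎

### 6.2 The Optimal Rate for Few Sinusoids

Call an instance *$s$-harmonic* if three conditions hold: $c_j(p)=\beta_jp^2/2$; the vector signal $x$ contains at most $s$ frequencies in total; and the unconstrained optimum $Fx$ of Section 4.2 respects the load limits.

**Theorem 9.**

1. For $T\ge2$ and $1\le s\le T$, there is a replay controller with $\operatorname{Reg}_T\le Cn\sqrt{sT}\,\ln^6T$ on every $s$-harmonic instance.
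2. There are absolute constants $A_0,T_0,c>0$ with the following property. For every even $n$, every $T\ge T_0$ and every centralized controller, some 1-harmonic instance satisfying A1–A2 with $A=A_0$, $\beta=1$ has $\operatorname{Reg}_T\ge cn\sqrt T$.

The lower bound uses the fact that the optimal input can be uninformative about the model. This mechanism is known from Broder and Rusmevichientong (2012) and Simchowitz and Foster (2020).

*Proof of Theorem 9.* Each component of $v=Fx$ is a sum of at most $s$ sinusoids. Their amplitudes are at most 2, because they are time averages of $2v_j$ against unit sinusoids.

Round amplitudes, frequencies and phases to multiples of $T^{-3}$, and clip the sum to $[-1,1]$. This gives at most $(8T^3)^{3s}$ candidates, one of which is within $C/T$ of $v_j$ throughout $[1,T]$. Use the uniform prior, $h=\lceil A\ln T\rceil$ and $K=\lceil\sqrt{T/s}\rceil$. Then (4), (5) and (6) prove assertion 1.

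For assertion 2, take $M=D=\rho=I$ and $\beta_j=\sigma_j=1$. For $k\le n/2$, let $b_k$ have entries $1/\sqrt2$ and $-1/\sqrt2$ at nodes $2k-1$ and $2k$, and zeros elsewhere. Set
$$L=I-\frac{\mathbf1\mathbf1^\top}n+\sum_k(\ell_k-1)b_kb_k^\top,\qquad\ell_k\in[1,2].$$
This is a complete graph with a reinforced perfect matching. Its eigenvalues are $0$ on $\mathbf1$, $\ell_k$ on $b_k$, and $1$ on the remaining subspace. The projectors onto $\mathbf1$ and onto the remaining subspace have bounded absolute row sums, and the $b_kb_k^\top$ have disjoint supports. Hence $\|g(t)\|\le Ce^{-t/2}$ with an absolute constant.

A mode with eigenvalue $\ell$ has step response $e^{-t/2}\sin(\nu t)/\nu$, where $\nu=\sqrt{\ell-1/4}$. Let $g_r(\ell)$ be its sampled impulse response. Its gain on the sequence $(-1)^t$ is
$$\Theta(\ell)=\sum_{r\ge1}(-1)^rg_r(\ell)=-\frac{2e^{-1/2}\sin\nu}{\nu\,(1+2e^{-1/2}\cos\nu+e^{-1})}.$$
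This function is analytic and nonconstant. Choose $\ell^0\in(1,2)$ with $\Theta'(\ell^0)\ne0$. Put $\ell^1=\ell^0+T^{-1/4}$ and $\Theta_i=\Theta(\ell^i)$.

Fix a small absolute constant $a>0$. Independently for each $k$, draw $i\in\{0,1\}$ uniformly, and set
$$\ell_k=\ell^i,\qquad b_k^\top x_t=(-1)^ta(1+\Theta_i\Theta_0).$$
The other modes of $x$ vanish. Such an $x$ is produced by a bounded sinusoidal imbalance. The optimal load in mode $k$ is $(-1)^tv^i$, where
$$v^0=a\Theta_0,\qquad v^1-v^0=\frac{a(\Theta_1-\Theta_0)}{1+\Theta_1^2}.$$
The load limits hold for small $a$, and $|v^1-v^0|\ge cT^{-1/4}$ for large $T$.

Fix all choices except the $k$th. Let $\mathbb P_0,\mathbb P_1$ be the two laws of the seed and measurements, and put
$$R_i=\mathbb E_i\sum_{t=1}^T\big(b_k^\top p_t-(-1)^tv^i\big)^2,\qquad d_t=b_k^\top p_t-(-1)^tv^0.$$
Under $\mathbb P_i$, the conditional mean of $b_k^\top y_t$ is $(-1)^ta-\sum_rg_r(\ell^i)d_{t-r}$. The conditional means in all other modes agree. Since $|g_r(\ell^1)-g_r(\ell^0)|\le CT^{-1/4}e^{-r/4}$, the chain rule and Young's inequality give
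$$\operatorname{KL}(\mathbb P_0\|\mathbb P_1)\le CT^{-1/2}(R_0+1).$$

The Bretagnolle–Huber inequality states that $\mathbb P_0(\mathcal E)+\mathbb P_1(\mathcal E^c)\ge\frac12e^{-\operatorname{KL}(\mathbb P_0\|\mathbb P_1)}$ for every event $\mathcal E$ (Tsybakov, 2009). Taking $\mathcal E=\{\|d\|_T\ge\sqrt T|v^1-v^0|/2\}$ gives
$$R_0+R_1\ge c\sqrt T\exp\big(-CT^{-1/2}(R_0+1)\big).$$
Whether or not $R_0\le\sqrt T$, it follows that $R_0+R_1\ge c'\sqrt T$.

Average over the choices and sum over the $n/2$ orthogonal modes. By (5), the average regret is at least $c''n\sqrt T-Cn$. This proves assertion 2. ∎

## 7. Conclusion

For the linearized network with noisy sensors, entropy decides which unknown variations can be dispatched at the perfect-foresight cost.

1. **Zero entropy.** The cost is approached without communication or a model, uniformly over networks satisfying A1–A2.
2. **Positive entropy.** Under the hypotheses of Theorem 3, no controller attains it. For stationary imbalance, the replay controller still approaches the optimal cost with long-delayed information sharing.
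3. **Few sinusoids.** With quadratic costs and inactive limits, the minimax regret is $n\sqrt T$ up to logarithms.

The guarantees concern expected cumulative cost at the sampling instants, and the replay blocks temporarily take the loads off schedule. The best exponents in Theorem 3, an efficient implementation for general classes, and nonlinear power flows remain open.
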